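# A short convergence proof, with a corrected parameter range, for an inertial projection-type method for pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Rehman, Kumam, Gibali and Kumam stated a weak convergence theorem for a relaxed inertial subgradient extragradient method for pseudomonotone, Lipschitz-type equilibrium problems in real Hilbert spaces. We show by examples that the theorem is false as printed. We then give a short proof on a parameter range containing the whole range on which their argument is valid. We keep their hypotheses on the bifunction, assume that a solution exists, and take the subgradient supplied by the optimality condition of the first subproblem. The proof rests on one exact identity for a sum of two squares. It does not use the Alvarez–Attouch lemma, and the inertial parameters need not be monotone. Applications to variational inequalities and fixed points are included.

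**Keywords:** Equilibrium problem; Pseudomonotone bifunction; Inertial method; Subgradient extragradient method; Weak convergence

## 1 Introduction

Throughout, $\mathbb H$ is a real Hilbert space and $C\subset\mathbb H$ is nonempty, closed and convex. A bifunction $f:\mathbb H\times\mathbb H\to\mathbb R$ that vanishes on the diagonal of $C\times C$ defines the *equilibrium problem* [7]:

$$\text{find }\xi^*\in C\text{ with } f(\xi^*,v)\ge0\text{ for every }v\in C.\tag{EP}$$

We write $S$ for its solution set. The bifunction is called

1. *pseudomonotone* on $C$ if, for $x,y\in C$, $f(x,y)\ge 0$ implies $f(y,x)\le0$;
2. of *Lipschitz type* on $\mathbb H$, with constants $c_1,c_2>0$, if
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2\qquad(x,y,z\in\mathbb H).$$

Tran et al. [15] carried the extragradient method over to (EP). Censor et al. [10] replaced its second projection by a projection onto a half-space, and Anh and An [3] adapted this device to bifunctions. Rehman et al. [14] added inertia $\vartheta_n$ and relaxation $\beta_n$, obtaining Algorithm 1 below. For a step size $\lambda>0$, put

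$$\mu=2\lambda\max\{c_1,c_2\}.$$

Their main result [14, Theorem 3.2] asserts weak convergence to a solution when $\mu<1$, the sequence $\{\vartheta_n\}$ is nondecreasing in $[0,\vartheta]$ with $\vartheta<1$, and there are $\beta,\delta,\sigma>0$ such that

$$\delta>\frac{6\vartheta A}{1-\vartheta^2},\qquad \beta\le\beta_n\le\frac{\delta-\vartheta(6A+\vartheta\delta)}{\delta(6A+\vartheta\delta)},\qquad\text{where }A=\vartheta(1+\vartheta)+\sigma.\tag{1}$$

**This statement is false as printed.** Besides $S\ne\emptyset$, the proof in [14] uses three facts that do not follow from the hypotheses:

- Its formula (7) needs the half-space to contain the solution. This holds when the subgradient is chosen as in Algorithm 1, but not for every subgradient.
- Its formula (15) needs $\beta_n\le1$.
- Its formula (20) needs $\mu\le2/3$.

Section 5 shows that the conclusion can fail if any one of the three is dropped.

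In this paper we prove convergence, with that choice of subgradient, whenever $\mu<1$, $0\le\vartheta_n\le\vartheta<1$, $0<\beta\le\beta_n\le\bar\beta$ and

$$\bar\beta\kappa<\frac{3-\mu}{2},\qquad\text{where }\kappa=\frac{1-\vartheta+2\vartheta^2}{(1-\vartheta)^2}.\tag{2}$$

This contains every case that the argument of [14] establishes. Under (1), it also gives the full step-size range $\mu<1$ if $\beta_n\le5/6$ or $\vartheta\ge2/15$.

The usual analysis of inertial methods is due to Alvarez and Attouch [1], and conditions of the form (1) appear in Boţ et al. [8]. It has three stages:

1. An energy of the form $\|x_n-\xi^*\|^2-\vartheta_n\|x_{n-1}-\xi^*\|^2+\gamma_n\|x_n-x_{n-1}\|^2$ is shown to decrease, using the monotonicity of $\{\vartheta_n\}$.
2. A separate argument bounds this energy from below, which gives $\sum\|x_n-x_{n-1}\|^2<\infty$.
3. A lemma on second-order recursive inequalities gives the convergence of $\|x_n-\xi^*\|$.

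This scheme is followed in [2, 9, 12, 14]. The shortest version we know is that of Maulén et al. [12] for Krasnosel'skiĭ–Mann iterations, and it retains all three stages. Its extension in [11] also retains a monotonicity assumption.

We use instead the energy $\|x_n+d_n-\xi^*\|^2+\|d_n\|^2$, where $d_n$ is the total displacement that inertia alone would still produce. Its decrease is read off from one identity. It is nonnegative by definition, and it has the same limit as $\|x_n-\xi^*\|^2$. The second and third stages therefore disappear.

Several ingredients are known. The point $x_n+d_n$ is the auxiliary point of Nesterov-type acceleration, in the form given for general inertial parameters by Attouch and Cabot [4]. They use the same series of weights for monotone inclusions in [5], under a condition linking consecutive parameters. The constant $\kappa$ occurs in [2, 5, 9, 12]. Lemma 3.1 is the standard extragradient computation [3, 14, 15], arranged so that it also identifies the cluster points. What we have not found elsewhere is the use of this two-square energy through identity (6), and the resulting removal of monotonicity at no cost in $\kappa$.

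Section 2 lists two textbook facts and the assumptions. Section 3 contains the method and the proof, Sect. 4 the applications, and Sect. 5 the counterexamples.

## 2 Preliminaries

For a convex function $g:\mathbb H\to\mathbb R$, let

$$\partial g(u)=\{t\in\mathbb H: g(v)-g(u)\ge\langle t,v-u\rangle\text{ for all }v\in\mathbb H\}.$$

We write $\partial_2f(x,y)$ for $\partial\big(f(x,\cdot)\big)(y)$, and $P_K$ for the metric projection onto $K$. A convex function that is finite and subdifferentiable on all of $\mathbb H$ is continuous, so the usual optimality condition takes the following form.

**Lemma 2.1** ([6]) *Let $g:\mathbb H\to\mathbb R$ be convex and everywhere subdifferentiable, let $K\subset\mathbb H$ be nonempty, closed and convex, and let $w\in\mathbb H$. Then $g+\frac12\|\cdot-w\|^2$ has a unique minimizer $u$ on $K$, and some $t\in\partial g(u)$ satisfies $\langle w-t-u,v-u\rangle\le0$ for all $v\in K$. In particular,*

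$$g(v)\ge g(u)+\langle w-u,v-u\rangle\qquad(v\in K).$$

**Lemma 2.2** (Opial [13]) *Let $\emptyset\ne S\subset\mathbb H$. If $\|x_n-\xi\|$ converges for each $\xi\in S$, and all weak sequential cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

We assume that $S\neq\emptyset$ and impose the four conditions of [14].

- **(A1)** $f$ is pseudomonotone on $C$, and $f(y,y)=0$ for $y\in C$.
- **(A2)** $f$ is of Lipschitz type on $\mathbb H$ with constants $c_1,c_2>0$.
- **(A3)** If $u_n\in C$ and $u_n\rightharpoonup p$, then $\limsup_n f(u_n,v)\le f(p,v)$ for each $v\in C$.
- **(A4)** For each $x\in\mathbb H$, the function $f(x,\cdot)$ is convex and subdifferentiable on $\mathbb H$.

## 3 Main result

**Algorithm 1** (The method of [14], with the subgradient specified)

*Initialization.* Take $x_{-1},x_0\in\mathbb H$ and $\lambda>0$ with $\mu<1$. For $n=0,1,\dots$ perform the following steps.

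*Step 1.* Put $\varrho_n=x_n+\vartheta_n(x_n-x_{n-1})$ and

$$y_n=\operatorname*{arg\,min}_{y\in C}\Big\{\lambda f(\varrho_n,y)+\tfrac12\|\varrho_n-y\|^2\Big\}.$$

*Step 2.* Take $t_n\in\partial_2f(\varrho_n,y_n)$ such that the set

$$H_n=\{z\in\mathbb H:\langle\varrho_n-\lambda t_n-y_n,z-y_n\rangle\le0\}$$

contains $C$, and put

$$z_n=\operatorname*{arg\,min}_{y\in H_n}\Big\{\lambda f(y_n,y)+\tfrac12\|\varrho_n-y\|^2\Big\}.$$

*Step 3.* Put $x_{n+1}=(1-\beta_n)\varrho_n+\beta_nz_n$.

By Lemma 2.1, both minimizers and a suitable $t_n$ exist. If $f(\varrho_n,\cdot)$ is differentiable, $t_n$ is its gradient at $y_n$. The same lemma shows that $y_n=\varrho_n$ implies $\varrho_n\in S$. In [14] the method stops in that event, but we may let it continue.

**Lemma 3.1** *Assume (A1)–(A4), and put $D_n=\|\varrho_n-y_n\|^2+\|z_n-y_n\|^2$. For every $v\in C$,*

$$2\lambda f(y_n,v)\ge2\langle z_n-\varrho_n,\varrho_n-v\rangle+\|z_n-\varrho_n\|^2+(1-\mu)D_n.\tag{3}$$

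*Proof.* We omit the index $n$ from the vectors and from $D_n$. Since $v\in C\subset H_n$, Lemma 2.1 gives

$$\lambda f(y,v)\ge\lambda f(y,z)+\langle z-\varrho,\varrho-v\rangle+\|z-\varrho\|^2.$$

Using in turn (A2), $t\in\partial_2f(\varrho,y)$ and $z\in H_n$, we get

$$\lambda f(y,z)+\tfrac\mu2D\ge\lambda\big[f(\varrho,z)-f(\varrho,y)\big]\ge\lambda\langle t,z-y\rangle\ge\langle\varrho-y,z-y\rangle=\tfrac12\big(D-\|z-\varrho\|^2\big).$$

Adding the two inequalities gives (3). ∎

**Theorem 3.2** *Assume (A1)–(A4) and $S\ne\emptyset$. Suppose that $0\le\vartheta_n\le\vartheta<1$ and $0<\beta\le\beta_n\le\bar\beta$ for $n\ge1$, and that (2) holds. Then the sequences $\{x_n\}$, $\{\varrho_n\}$, $\{y_n\}$ and $\{z_n\}$ of Algorithm 1 converge weakly to the same point of $S$.*

*Proof.* For $n\ge1$ let

$$s_n=\vartheta_n+\vartheta_n\vartheta_{n+1}+\vartheta_n\vartheta_{n+1}\vartheta_{n+2}+\cdots.$$

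Then

$$s_n=\vartheta_n(1+s_{n+1}),\qquad 0\le s_n\le\frac{\vartheta}{1-\vartheta},\qquad 1+s_n+2s_n^2\le\kappa,\tag{4}$$

where the last bound follows from the second. Fix $\xi^*\in S$ and define

$$d_n=s_n(x_n-x_{n-1}),\qquad E_n=\|x_n+d_n-\xi^*\|^2+\|d_n\|^2.$$

Write $a_n=\varrho_n-x_n$ and $e_n=x_{n+1}-\varrho_n=\beta_n(z_n-\varrho_n)$, and abbreviate $s=s_{n+1}$ and $h=\varrho_n-\xi^*$. By (4), $d_n=(1+s)a_n$, while $d_{n+1}=s(a_n+e_n)$. Hence

$$\begin{aligned}E_n&=\|h+sa_n\|^2+(1+s)^2\|a_n\|^2,\\ E_{n+1}&=\|h+sa_n+(1+s)e_n\|^2+s^2\|a_n+e_n\|^2.\end{aligned}\tag{5}$$

Subtracting, we obtain the identity

$$E_{n+1}-E_n=(1+s)\Big[2\langle e_n,h\rangle+(1+s+2s^2)\|e_n\|^2\Big]-(1+2s)\|a_n-se_n\|^2.\tag{6}$$

Indeed, on both sides the coefficients of $\langle e_n,h\rangle$, $\|a_n\|^2$, $\langle a_n,e_n\rangle$ and $\|e_n\|^2$ are $2(1+s)$, $-(1+2s)$, $2s(1+2s)$ and $1+2s+2s^2$, respectively.

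Since $y_n\in C$, (A1) gives $f(y_n,\xi^*)\le0$. By (3) with $v=\xi^*$ and by (4), the bracket in (6) is at most

$$\beta_n\Big[(\bar\beta\kappa-1)\|z_n-\varrho_n\|^2-(1-\mu)D_n\Big].$$

As $\|z_n-\varrho_n\|^2\le2D_n$, this is at most $-\beta\varepsilon D_n$, where $\varepsilon=\min\{1-\mu,\,3-\mu-2\bar\beta\kappa\}$ is positive by (2). Therefore

$$0\le E_{n+1}\le E_n-\beta\varepsilon D_n-\|a_n-s_{n+1}e_n\|^2.\tag{7}$$

So $E_n$ converges, $D_n\to0$ and $a_n-s_{n+1}e_n\to0$. It follows in turn that $e_n\to0$, $a_n\to0$ and $d_n\to0$. Consequently $\|x_n-\xi^*\|^2$ converges to $\lim E_n$, and $\varrho_n-x_n$, $y_n-x_n$ and $z_n-x_n$ all tend to zero.

Finally, let $x_{n_k}\rightharpoonup p$. Then $y_{n_k}\rightharpoonup p$, so $p\in C$. For each $v\in C$, the right side of (3) tends to zero, because $\{\varrho_n\}$ is bounded. By (A3),

$$f(p,v)\ge\limsup_k f(y_{n_k},v)\ge0.$$

Thus $p\in S$, and Lemma 2.2 completes the proof. ∎

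We now deduce the corrected form of [14, Theorem 3.2].

**Corollary 3.3** *Assume (A1)–(A4) and $S\neq\emptyset$. Suppose that $0\le\vartheta_n\le\vartheta<1$ and (1) hold for $n\ge1$, and put $\bar\beta=\sup_{n\ge1}\beta_n$. If*

$$6\bar\beta+3\mu\le8,\tag{8}$$

*then the four sequences of Algorithm 1 converge weakly to the same point of $S$. Condition (8) holds in each of the following cases:*

- *(i) $\bar\beta\le1$ and $\mu\le2/3$, which is the case established in [14];*
- *(ii) $\bar\beta\le5/6$, for any $\mu<1$;*
- *(iii) $\vartheta\ge2/15$, for any $\mu<1$.*

*Proof.* The upper bound on $\beta_n$ in (1) and the Cauchy–Schwarz inequality give

$$\delta\ge(6A+\vartheta\delta)(\delta\bar\beta+\vartheta)\ge\delta\Big(\sqrt{6A\bar\beta}+\vartheta\Big)^2.$$

Since $A>\vartheta(1+\vartheta)$, it follows that

$$6\bar\beta\,\vartheta(1+\vartheta)<(1-\vartheta)^2.\tag{9}$$

As $\kappa=1+\vartheta(1+\vartheta)/(1-\vartheta)^2$, inequalities (9) and (8) yield

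$$\bar\beta\kappa<\bar\beta+\frac16\le\frac{3-\mu}{2},$$

so Theorem 3.2 applies. Cases (i) and (ii) are immediate. In case (iii), (9) gives $6\bar\beta<169/34<5$, and we are in case (ii). ∎

## 4 Applications

### 4.1 Variational inequalities

For $G:\mathbb H\to\mathbb H$, let $\mathrm{VI}(G,C)$ be the solution set of (EP) with $f(x,y)=\langle G(x),y-x\rangle$. Here $t_n=G(\varrho_n)$, and the two subproblems become

$$y_n=P_C\big(\varrho_n-\lambda G(\varrho_n)\big),\qquad z_n=P_{H_n}\big(\varrho_n-\lambda G(y_n)\big).$$

**Corollary 4.1** *Let $G$ be $L$-Lipschitz on $\mathbb H$ with $L>0$, let this $f$ satisfy (A1) and (A3), and let $\mathrm{VI}(G,C)\neq\emptyset$. If $\mu=\lambda L\in(0,1)$ and the parameters are as in Theorem 3.2, then the four sequences converge weakly to the same point of $\mathrm{VI}(G,C)$.*

*Proof.* Condition (A4) is clear. Condition (A2) holds with $c_1=c_2=L/2$, because

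$$f(x,z)-f(x,y)-f(y,z)=\langle G(x)-G(y),z-y\rangle.$$

Apply Theorem 3.2. ∎

### 4.2 Fixed points

Let $T:\mathbb H\to\mathbb H$ and $G=I-T$. For $k\in[0,1)$, the map $T$ is a *$k$-strict pseudocontraction* if

$$2\langle G(x)-G(y),x-y\rangle\ge(1-k)\|G(x)-G(y)\|^2\qquad(x,y\in\mathbb H).$$

**Corollary 4.2** *Let $T$ be a $k$-strict pseudocontraction that maps $C$ into itself, has a fixed point in $C$, and is sequentially weakly continuous on $C$. If $\mu=2\lambda/(1-k)\in(0,1)$ and the parameters are as in Theorem 3.2, then the four sequences of Sect. 4.1 converge weakly to the same fixed point of $T$ in $C$.*

*Proof.* The map $G$ is monotone and $2/(1-k)$-Lipschitz, so (A1) holds. If $u_n\rightharpoonup p$ in $C$, then monotonicity and weak continuity give

$$\langle G(u_n),v-u_n\rangle\le\langle G(u_n),v-p\rangle+\langle G(p),p-u_n\rangle\to\langle G(p),v-p\rangle,$$

which proves (A3). Taking $v=T\xi^*$ in (EP) shows that $\mathrm{VI}(G,C)$ consists exactly of the fixed points of $T$ in $C$. Apply Corollary 4.1. ∎

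## 5 Examples

Each example satisfies all the printed hypotheses of [14, Theorem 3.2] and has $S=\{0\}$, yet $|x_n|\ge1$ for all $n\ge0$. In each, $y_n\ne\varrho_n$ for all $n$, so the stopping test is never met.

We identify $\mathbb R^2$ with $\mathbb C$, with $\langle x,y\rangle=\operatorname{Re}(x\bar y)$, and put

$$f_0(x,y)=\langle ix,y-x\rangle.$$

This bifunction satisfies (A1)–(A4) with $c_1=c_2=1/2$, so $\mu=\lambda$. For $f=f_0$ and $C=\mathbb C$ we have

$$H_n=\mathbb C,\qquad y_n=(1-i\lambda)\varrho_n,\qquad z_n=q\varrho_n,\qquad\text{where }q=1-\lambda^2-i\lambda.$$

**Example 5.1** (Failure with $\beta_n=1$ and $2/3<\mu<1$) Let $f=f_0$, $C=\mathbb C$, $\lambda=10/11$, $\vartheta_n=\vartheta=1/10$ and $\beta_n=1$. Condition (1) holds with $\delta=1$ and $\sigma=1/100$: then $A=0.12$, and the upper bound on $\beta_n$ is $0.918/0.82>1$. The iteration is

$$x_{n+1}=(1+\vartheta)q\,x_n-\vartheta q\,x_{n-1}.$$

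Its characteristic roots $r_1,r_2$ have sum $\Sigma=(1+\vartheta)q$ and product $\Pi=\vartheta q$. If both had modulus less than $1$, then

$$|\Sigma-\overline\Sigma\Pi|=\big|r_1(1-|r_2|^2)+r_2(1-|r_1|^2)\big|\le(|r_1|+|r_2|)(1-|r_1r_2|)<1,$$

since $|r_1|+|r_2|<1+|r_1r_2|$. But $\overline\Sigma\Pi$ is real, so $\Sigma-\overline\Sigma\Pi$ has imaginary part $-(1+\vartheta)\lambda=-1$. Hence some root $r$ has $|r|\ge1$. Starting from $x_{-1}=1$ and $x_0=r$ gives $x_n=r^{n+1}$.

**Example 5.2** (Failure with $\mu\le2/3$ and $\beta_n>1$) Let $f=f_0$, $C=\mathbb C$, $\lambda=1/2$, $\vartheta_n=\vartheta=0$ and $\beta_n=2$. Condition (1) holds with $\delta=1$ and $\sigma=1/12$. Here $x_{n+1}=(\frac12-i)x_n$, so $x_0=1$ gives $|x_n|=(5/4)^{n/2}$.

**Example 5.3** (Failure with an arbitrary subgradient) Let $C$ be the closed unit disc, and put

$$\varphi(v)=16\max\{|v|-1,0\},\qquad f(x,y)=f_0(x,y)+\varphi(y)-\varphi(x).$$

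Conditions (A1)–(A4) hold with the same constants, and testing (EP) with $v=-i\xi^*$ shows that $S=\{0\}$. Take $\lambda=1/2$, $\vartheta_n=\vartheta=0$, $\beta_n=1$, $\delta=1$, $\sigma=1/6$ and $x_0=1$.

Suppose that $1\le|x_n|\le2$, and put $m=|(1-i/2)x_n|\in(1,\sqrt5]$. Then $y_n=(1-i/2)x_n/m$. Choose

$$t_n=ix_n+16y_n\in\partial_2f(x_n,y_n).$$

Since $x_n-\lambda t_n-y_n=(m-9)y_n$, we get $H_n=\{z:\langle y_n,z\rangle\ge1\}$, and so $|z_n|\ge1$. Comparing the objective of Step 2 at $z_n$ and at $y_n$ gives

$$8(|z_n|-1)-\tfrac12|z_n|\le\tfrac12|x_n-y_n|^2\le\tfrac92,$$

so $|z_n|\le5/3$. As $x_{n+1}=z_n$, induction gives $1\le|x_n|\le2$ for all $n$.

These examples show that the printed theorem needs correction. We do not claim that (2) is the exact boundary of convergence.
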